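# Beyond Index Policies: Near-Optimal Service Placement at the Network Edge at Every Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server can host $K$ of $N$ services, and a hosted service delivers to all of its waiting customers in parallel. Xiong, Singh and Li posed latency minimization in this model as a restless bandit, proposed the Whittle index policy, and designed algorithms that learn it. We ask how close a tractable policy can come to the true optimum on every instance. We show that the Whittle index policy can cost $\Omega(N)$ times the optimum, already for $K=1$ at load $3/4$, and that every monotone index policy can lose a factor $\Omega(\sqrt N)$.

We then give a polynomial-time policy that costs at most $O(\min\{K,\sqrt{\log(2+N/K^2)}\})$ times the optimum, for all arrival rates, delivery rates and weights. The factor is an absolute constant when $K$ is bounded, when $K\ge\sqrt N$, or when one extra slot is allowed. Whittle's relaxation cannot certify such a result, so the proof rests on a new lower bound that accounts for queueing fluctuations on all time scales.

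**Index Terms:** Service placement, network edge, restless bandits, Whittle index policy, approximation algorithms.

## I. Introduction

An edge server has room for only a few of the services that its customers request. Xiong, Singh and Li [1] modeled the resulting placement decisions as a Markov decision process whose state lists the number of customers waiting for each service. Since this process is too large to solve, they adopted the Whittle index policy [3] and made it the target of two learning algorithms. The same model was later used for wireless caching [2].

The case for this policy is asymptotic optimality [4], [5]. That theory requires a global attractor condition, and lets $K$ and $N$ grow in proportion with a fixed list of service types. It gives no guarantee for a small server facing a large catalog of dissimilar services. Even a perfect learner of the Whittle indices therefore leaves the original question open: *is there a tractable placement policy whose latency is comparable to the optimum on every instance?*

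The difficulty is that two orderings of the services compete. When capacity is plentiful, short deliveries should go first, as in the $c\mu$ rule. When it is scarce, some customers should wait so that they can be served together with later ones. The Whittle index measures only the second effect. Which effect matters depends on the other services and changes with the state.

### Main Results

We first show that index policies do not answer the question (Theorem 1). With one slot, the Whittle index policy can lose a factor of order $N$, which is no better than giving every service an equal fixed share of time. Any other index that is monotone in the queue length can lose a factor of order $\sqrt N$.

Our main result (Theorem 2) is a policy, *Price-and-Park*, whose approximation ratio is
$$O\Big(\min\big\{K,\sqrt{\log(2+N/K^2)}\big\}\Big).$$
It needs no assumption on the load, the rates or the number of service types. Its core is the $c\mu$ rule, together with a congestion price that decides whether an arriving customer is parked to wait for company. The analysis also gives a computable estimate of the optimal cost, accurate to the same factor. To our knowledge, no guarantee independent of $N$ and of the rates was previously known, even for $K=1$.

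Section II gives the model, and Section III treats index policies. Section IV presents the new policy, and Section V proves its guarantee. Related work and open questions follow in Sections VI and VII. Supporting proofs are in the Appendix.

## II. System Model

There are $N$ services and $K$ slots, with $1\le K<N$. Let $S_i(t)$ be the number of customers waiting for service $i$. The system starts empty. A policy chooses shares $a_i(t)\in[0,1]$ with $\sum_i a_i(t)\le K$, using only the past. The transitions are
$$S\to S+e_i\ \text{ at rate }\lambda_i,\qquad S\to S-e_i\ \text{ at rate }\mu_iS_ia_i .$$
In [1], shares are binary and change only at arrivals and deliveries. Allowing fractional shares can only lower the optimum, and Lemma 4 converts our policy to the binary form.

Given weights $c_i>0$, put
$$w(S)=\sum_i c_iS_i,\qquad \bar C_\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\!\int_0^T w(S(t))\,dt,\qquad \mathrm{OPT}=\inf_\pi\bar C_\pi .$$
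The objective of [1] is the case $c_i=1/\lambda_i$, and that of [2] is $c_i=1$. We write
$$m_i=\frac1{\mu_i},\qquad \rho_i=\frac{\lambda_i}{\mu_i},\qquad \theta_i=c_i\mu_i,\qquad \omega_i=\frac{c_i}{\rho_i},\qquad B_0=\sum_i c_i\rho_i .$$
We call $\rho_i$ the *load* of service $i$ and $\theta_i$ its *density*. The letter $C$ denotes absolute constants.

Let $\mathcal L$ be the generator under the current action. The total queue is dominated by a Poisson process, so Dynkin's formula applies to functions of polynomial growth. Let $h(s)=\sum_{k=1}^s1/k$.

**Lemma 1.** *Let $\bar C_\pi<\infty$. There are times $T_k\to\infty$ such that the averages $\langle Y\rangle=\lim_k T_k^{-1}\mathbb E\int_0^{T_k}Y\,dt$ satisfy $\langle w\rangle\le\bar C_\pi$, and $\langle\mathcal LU\rangle=0$ whenever $|U|=O(1+w)$. In particular,*
$$\langle a_iS_i\rangle=\rho_i,\qquad \langle a_i\mathbf 1\{S_i>0\}\rangle=\Big\langle\frac{\rho_i}{1+S_i}\Big\rangle. \tag{1}$$

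*Proof.* Choose $T_k$ with $\mathbb E\,w(S(T_k))$ bounded, and pass to a subsequence along which the finitely many averages in use converge. Apply Dynkin's formula. For (1), take $U=S_i$ and $U=m_ih(S_i)$. ∎

The second identity says that a service with a longer queue consumes less capacity.

Two simple rules will be used. A service with a *fixed share* $a$ is an $M/M/\infty$ queue with mean $\rho_i/a$. Together with (1), this gives
$$B_0\le \mathrm{OPT}\le NB_0/K. \tag{2}$$
Under *equal sharing* within a set of services with total load $r$ and $n$ customers, each nonempty member gets a share $\alpha(n)$. Detailed balance gives the invariant measure $\prod_i(\rho_i^{S_i}/S_i!)\big/\prod_{k\le n}\alpha(k)$, as in [9]. When this is summable, the steady state satisfies
$$(n+1)\,\alpha(n+1)\,\mathbb P(n+1)=r\,\mathbb P(n),\qquad \mathbb E[S_i\mid n]=n\rho_i/r. \tag{3}$$
With $\alpha(n)=\min\{1,K/n\}$, the count $n$ has the $M/M/K$ law. Hence
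$$\mathrm{OPT}\le\Big(1+\frac1{K-\sum_i\rho_i}\Big)B_0\qquad\text{if }\sum_i\rho_i<K. \tag{4}$$

## III. Service Placement using Index Policies

The proofs for this section are in Appendix A.

**Definition 1 (Index policy).** An index policy gives each nonempty service an index $I(c_i,\lambda_i,\mu_i,S_i)$ that is nondecreasing in $S_i$. It places the $K$ nonempty services of largest index, or all of them if there are fewer. Ties are broken by service number.

**Definition 2 (Whittle index).** Consider one service that earns a subsidy whenever it is not placed. Some threshold rule, "place if and only if $S_i>R$", is optimal [1, Prop. 1]. The Whittle index $W_i(s)$ is the infimum of the subsidies for which a threshold $R\ge s$ is optimal.

**Proposition 1.** *$W_i(s)$ is nondecreasing in $s$. If $\rho_i\le1$, then $\omega_i\le W_i(1)\le3\omega_i$.*

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that each of the following holds on instances with arbitrarily large $N$.*

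*(a) For every $K$, with $c_i=1$ and total load $K-1/4$, the Whittle index policy costs at least $\gamma(N/K^2)\,\mathrm{OPT}$.*

*(b) For $K=1$, with $c_i=1/\lambda_i$ and total load at most $1/2$, it costs at least $\gamma\sqrt N\,\mathrm{OPT}$.*

*(c) For $K=1$ and $c_i=1$, any given index policy costs at least $\gamma\sqrt N\,\mathrm{OPT}$.*

**Remark 1.** A learning rule whose average cost converges to that of the Whittle index policy inherits the gaps in (a) and (b). There is no conflict with [4], [5], where $K$ is proportional to $N$.

## IV. Price Based Placement Policy

### A. Load Plan and Price

Let $\varphi(x)=1-x/2$ on $[0,1]$ and $\varphi(x)=1/(1+x)$ for $x\ge1$. This function is convex, and $\varphi(x)\ge1/(1+x)$ with equality at the integers. For $\nu_0>0$, the minimizers of $c_ix+\nu_0\rho_i\varphi(x)$ over $x\ge0$ are
$$x_i=0\ \text{ if }\nu_0<2\omega_i,\qquad x_i\in[0,1]\ \text{ if }\nu_0=2\omega_i,\qquad x_i=\max\{1,\sqrt{\nu_0/\omega_i}-1\}\ \text{ otherwise.}$$

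Fix a *budget* $B\ge B_0$, which is a guess of OPT. Raise $\nu_0$ from zero, moving tied coordinates from $0$ to $1$ one at a time, until $\sum_ic_ix_i=2B$. At most one $x_i$ then lies in $(0,1)$.

Define the *planned loads* $\ell_i=\rho_i\varphi(x_i)$, and write $\ell(\cdot)$ for their sum over a set. By minimality,
$$\frac{\rho_i}{1+s}\ \ge\ \ell_i-\frac{c_i(s-x_i)}{\nu_0},\qquad s=0,1,2,\dots \tag{5}$$
For $u>0$ and $\nu\ge0$, put
$$\delta_0=K-\sum_i\ell_i,\qquad \delta(u,\nu)=\delta_0+\ell\{i:\theta_i<u\text{ or }\omega_i\le\nu\},\qquad d(u,\nu)=\min\{1,\delta(u,\nu)\}.$$
Thus $\delta(u,\nu)$ is the spare capacity seen by services of density at least $u$, if those with $\omega_i\le\nu$ are left out.

Suppose $\delta_0>0$. For a vector $z\ge0$ of amounts of work, in which $z_i$ has density $\theta_i$, define the *price*
$$f_z(u)=\sum_{i:\theta_i\ge u}z_i,\qquad p_z(\theta)=\min_{\nu\ge0}\Big\{\nu+\int_0^\theta\frac{f_z(u)}{d(u,\nu)}\,du\Big\}. \tag{6}$$
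The minimum is attained in $\{0,\omega_1,\dots,\omega_N\}$. Informally, the integral is the marginal cost of work of density $\theta$ in a priority queue, and paying $\nu$ buys additional spare capacity. Let
$$\kappa_i=p_{m_ie_i}(\theta_i),\qquad G=\sum_i\ell_i\kappa_i .$$
So $\kappa_i$ is the price created by a single customer of service $i$.

**Definition 3.** A budget $B\ge B_0$ is *admissible* if $\delta_0\ge B/\nu_0$ and $G\le454B$. Let $B^*$ be the smallest admissible budget among $B_0,2B_0,4B_0,\dots$

Proposition 2 below shows that $B^*$ exists.

### B. Price-and-Park

Given an admissible budget, the policy divides the services into three groups.

**1) Fixed services.** Each service in $\mathcal F=\{i:x_i>1/2\text{ or }\rho_i>1\}$ gets the fixed share $\min\{1,\ell_i/2\}$. Let $\mathcal D$ contain the remaining services, and put
$$\delta_1=\min\{1,\ \delta_0+\ell(\mathcal F)/2\},\qquad K_1=\ell(\mathcal D)+\delta_1,\qquad M=4+2\sqrt{\ln(2/\delta_1)} .$$
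The services in $\mathcal D$ share the capacity $K_1$. This is feasible because $K_1+\ell(\mathcal F)/2\le K$. Every $i\in\mathcal D$ satisfies $\frac34\rho_i\le\ell_i\le\rho_i\le1$.

**2) Pooled services.** We split $\mathcal D$ into a pool $\mathcal P$ and a priced set $\mathcal Q$, and let $A$ be the capacity given to $\mathcal Q$. If $K_1\le4M+8$, which always holds for $K\le30$, then $\mathcal P=\emptyset$, $\mathcal Q=\mathcal D$ and $A=K_1$.

Otherwise, $\mathcal Q$ is the union of three sets:

- $\mathcal Q_1$, the shortest prefix of $\mathcal D$ in increasing order of $\theta_i$ with $\ell(\mathcal Q_1)\ge2$;
- $\mathcal Q_2$, the shortest prefix of $\mathcal D$ in increasing order of $\omega_i$ with $\ell(\mathcal Q_2)\ge1$;
- the service of $\mathcal D$ with $x_i>0$, if there is one.

Then $\ell(\mathcal Q)\le6$. The pool $\mathcal P=\mathcal D\setminus\mathcal Q$ has $\ell_i=\rho_i$ and total load $r\ge K_1-7>4M$. When it holds $n$ customers, it is assigned the capacity
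$$b(n)=\max\{r-M,\ \min\{n/M,\ r+1\}\}$$
and runs equal sharing with $\alpha(n)=\min\{1,b(n)/n\}$. The priced set gets $A=K_1-b(n)$, so that
$$\ell(\mathcal Q)-1\le A\le M+7. \tag{7}$$

**3) Priced services.** Each $i\in\mathcal Q$ has a flag $y_i\in\{0,1\}$, initially $0$, which records whether one customer is parked. The *work* of the service is
$$z_i=\begin{cases}0,&S_i=0,\\ m_i(S_i+1)/2,&S_i\ge1,\ y_i=0,\\ m_i(S_i-1)/2,&y_i=1.\end{cases}$$
The service is *ready* if $z_i>0$. Let $\hat z=(z_i)_{i\in\mathcal Q}$.

> **Algorithm 1: Price-and-Park on $\mathcal Q$**
>
> 1. When a customer arrives for service $i$, evaluate $\hat p=p_{\hat z}(\theta_i)$ in the state just before the arrival.
> 2. If $y_i=0$ and $\hat p\ge\omega_i/2$, set $y_i=1$. If $y_i=1$ and $\hat p<\omega_i/3$, set $y_i=0$.
> 3. At all times, give the capacity $A$ to the ready services in decreasing order of $\theta_i$, up to one unit each.

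### C. Performance Guarantee

**Theorem 2.** *Let $\Gamma=\min\{K,\sqrt{\ln(2+N/K^2)}\}$. For all $N$, $K$ and all positive $\lambda_i,\mu_i,c_i$, Price-and-Park with budget $B^*$ has a cost $\bar C_{\rm PP}$ that satisfies*
$$\tfrac12B^*\ \le\ \mathrm{OPT}\ \le\ \bar C_{\rm PP}\ \le\ C\,\Gamma B^*\ \le\ 2C\,\Gamma\cdot\mathrm{OPT}.$$
*The same cost is achieved with randomized binary placements chosen only at arrivals and deliveries. If the policy is given $K+1$ slots and uses $\delta_1=1$, its cost is at most an absolute constant times the optimum for $K$ slots.*

*Proof Sketch:* Both bounds come from drift calculations in which $G$ is the second-order term. For the lower bound, we build a convex function of the workload. No policy can decrease it faster than $O(B+w)$, while random arrivals increase it at a rate of order $G-O(B)$. Hence $G=O(B)$ whenever $B>\mathrm{OPT}$. For the upper bound, we use the total work valued at its price. Under the policy, this decreases at a rate proportional to the cost, up to a multiple of $B+G$. Section V gives the details.

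**Remark 2.** Whittle's relaxation, which imposes the capacity constraint only on average, cannot serve as the lower bound. Take $K=1$, $c_i=\mu_i=1$ and $\lambda_i=1/N$. The relaxation may serve every nonempty queue and has value $1$. For $1\le B\le N/4$, however, we have $\delta_0=B/N$, $\kappa_i=N/B$ and $G\ge3N/(4B)$. Proposition 2 then gives $\mathrm{OPT}=\Omega(\sqrt N)$.

### D. Computational Complexity

A plan is found by sorting the $\omega_i$, and all the $\kappa_i$ follow from prefix sums in $O(N^2)$ arithmetic operations. By (2) and $B^*\le2\,\mathrm{OPT}$, only $O(\log N)$ budgets are tested. Each online decision takes $O(N^2)$ operations.

## V. Proofs of Main Results

### A. Preliminary Results

The following three lemmas are proved in Appendix B. In the first, $z$ may have any finite set of coordinates with positive densities. Put
$$V(z)=\sum_iz_i\,p_z(\theta_i).$$

**Lemma 2.** *(i) The price $p_z(\theta)$ is nondecreasing in $z$ and $\theta$, and is constant in $\theta$ beyond the largest density present. Also $p_{z+z'}\le p_z+p_{z'}$ and $p_{tz}\le\max\{1,t\}\,p_z$.*

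*(ii) For each $z$ there is a continuous piecewise linear function $g_z$ with $g_z(0)=0$ such that, for almost every $u$,*
$$p_z'(u)\le g_z'(u)\le2p_z'(u),\qquad d(u,g_z(u))\,g_z'(u)\ge f_z(u), \tag{8}$$
*and such that, for every $i$ and every $t\ge-z_i$,*
$$V(z+te_i)-V(z)\le t\,g_z(\theta_i)+|t|\,p_{|t|e_i}(\theta_i). \tag{9}$$

**Lemma 3.** *Suppose $\mathcal P\ne\emptyset$. The pool is positive recurrent. In its steady state, with $\bar A=\mathbb EA$ and $i\in\mathcal P$,*
$$\ell(\mathcal Q)+\delta_1/2\le\bar A\le7,\qquad \mathbb ES_i\le2M\rho_i,\qquad \mathbb E[AS_i]\le14M\rho_i .$$
*Moreover, there is a function $H$ of the pool state with*
$$H(0)=0,\qquad 0\le H(S+e_i)-H(S)\le m_i,\qquad \mathcal LH=A-\bar A .$$

**Lemma 4.** *If Price-and-Park has finite cost, then a randomized policy with binary shares, chosen only at arrivals and deliveries, has the same cost.*

### B. Lower Bound on the Optimal Cost

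**Proposition 2.** *Every budget $B>\mathrm{OPT}$ is admissible.*

*Proof.* Fix a policy of cost at most $B$. By (1) and (5),
$$K\ge\sum_i\Big\langle\frac{\rho_i}{1+S_i}\Big\rangle\ge\sum_i\ell_i+\frac{2B-\langle w\rangle}{\nu_0}.$$
Hence $\delta_0\ge B/\nu_0$. It remains to bound $G$.

*Step 1: Workload drift.* Put $Z_S(u)=\sum_{i:\theta_i\ge u}m_ih(S_i)$. This function is nonincreasing in $u$, and $\int Z_S\,du\le w$. Therefore $Z_S(u)\le w/u$. Under any action,
$$\mathcal LZ(u)\ge\sum_{i:\theta_i\ge u}\frac{\rho_i}{1+S_i}-K .$$
We bound this in two ways. The first uses (5) and $1/\nu_0\le\delta(u,0)/B$. The second uses $\rho_i/(1+s)\ge\rho_i-\rho_is\ge\ell_i-c_is/\nu$ for $\omega_i>\nu>0$. They give
$$\mathcal LZ(u)\ge-\Big(1+\frac wB\Big)\delta(u,0),\qquad \mathcal LZ(u)\ge-\delta(u,\nu)-\frac w\nu . \tag{10}$$

*Step 2: Test functions.* Let $q$ range over nonnegative functions on $(0,\max_i\theta_i]$, and define
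$$U_0(S)=\max_{q:\ \int\delta(u,0)q\,du\le6B}\ \int\Big(qZ_S-\tfrac12\delta(u,0)q^2\Big)du,$$
$$U_1(S)=\max_{\nu\in\{\kappa_1/2,\dots,\kappa_N/2\}}\ \max_{q:\ \int q\,du\le\nu}\ \int\Big(q\big(Z_S-\tfrac{2B}u\big)-\tfrac12\delta(u,\nu)q^2\Big)du .$$
Truncating $q$ at the pointwise maximizer of the integrand keeps it feasible and does not lower the objective. We may thus restrict to bounded closed convex subsets of $L^2$, so the maxima are attained. For $U_1$, we may also assume $\delta(u,\nu)q\le(Z_S-2B/u)^+$. Both functions are nonnegative. Both are $O(w)$, because $\int q\,du$ is bounded.

Let $q_0$ and $(\nu,q_1)$ be maximizers at $S$, and let $U=U_0+U_1$. Using the same choices at another state $S'$ gives
$$U(S')-U(S)\ge\int(q_0+q_1)(Z_{S'}-Z_S)\,du. \tag{11}$$
Call the difference between the two sides the *gain* of the transition. By (10),
$$\int q_0\,\mathcal LZ\,du\ge-6B-6w,\qquad \int q_1\,\mathcal LZ\,du\ge-\int Z_S\,du-w\ge-2w. \tag{12}$$

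*Step 3: The gain of an arrival.* Suppose $w\le2B$. Then $q_0=Z_S/\delta(\cdot,0)$ and $q_1=0$. An arrival at an empty service $i$ adds $m=m_i$ to $Z$ on $(0,\theta_i]$. Put
$$\nu=\frac{\kappa_i}2,\qquad \tau=\min\Big\{\theta_i,\frac{4B}m\Big\},\qquad T_1=\int_0^\tau\frac{du}{\delta(u,\nu)},\qquad T_2=\int_\tau^{\theta_i}\frac{du}{\delta(u,\nu)} .$$

For $U_0$, add $m/\delta(u,0)$ to $q_0$ on $(0,\tau]$. This is feasible because $m\tau\le4B$. It gains
$$\frac{m^2}2\int_0^\tau\frac{du}{\delta(u,0)}\ge\frac{m^2T_1}2 .$$

For $U_1$, suppose $\tau<\theta_i$. After the arrival, $Z-2B/u\ge m/2$ on $(\tau,\theta_i]$. On that interval take $q=tm/(2\delta(u,\nu))$, where $t=\min\{1,2\nu/(mT_2)\}$. This is feasible, and it gains at least
$$\frac{tm^2T_2}8=\frac m8\min\{mT_2,2\nu\}.$$

The total gain is therefore at least $\frac m8\min\{m(T_1+T_2),\kappa_i\}$, whether or not $\tau<\theta_i$. Since $1/\delta\ge1/d-1$, definition (6) gives $m(T_1+T_2)\ge\kappa_i-\nu-c_i$. So the gain is at least
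$$m_i(\kappa_i-2c_i)^+/16. \tag{13}$$

*Step 4: Summation.* Taking $\nu=\omega_i$ in (6) and using $\delta(u,\omega_i)\ge\ell_i$ gives $\kappa_i\le\omega_i+c_i/\ell_i+c_i$. Hence $\ell_i(\kappa_i-2c_i)\le2c_i$. When $w\le2B$, it follows that
$$\sum_{i:S_i=0}\rho_i(\kappa_i-2c_i)^+\ge G-2B_0-2w\ge G-6B .$$
All other gains are nonnegative. Combining (11)–(13),
$$\mathcal LU\ge-6B-8w+\tfrac1{16}(G-6B)^+\,\mathbf 1\{w\le2B\}.$$
Now $\langle\mathcal LU\rangle=0$ and $\langle w\rangle\le B$. Markov's inequality gives $\langle\mathbf 1\{w\le2B\}\rangle\ge1/2$. Thus $G-6B\le32\cdot14B$, that is, $G\le454B$. ∎

### C. Cost Analysis

**Proposition 3.** *With an admissible budget $B$, Price-and-Park costs at most $C\min\{1+K_1,M\}\,B$. The same holds for the version with one extra slot and $\delta_1=1$.*

*Proof.* A fixed service satisfies $1\le2x_i+\rho_i$, so it costs at most
$$c_i\rho_i+2c_i(1+x_i)\le3c_i\rho_i+6c_ix_i .$$
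The fixed services therefore cost at most $15B$ in total. By Lemma 3, a nonempty pool costs at most $2MB$. It remains to treat $\mathcal Q$.

For the analysis only, we represent the pool by one more coordinate $z_0=H$, of density $\theta_0=\min_{i\in\mathcal P}\theta_i$. Let $z=(z_0,\hat z)$, $p=p_z$ and $g=g_z$, and define
$$\Phi=V(z)+\sum_{i\in\mathcal Q}\frac{c_iy_i}{2\lambda_i},\qquad X=\sum_{i\in\mathcal Q}a_iS_i\kappa_i,\qquad Y=\sum_{i\in\mathcal P}S_i\kappa_i .$$
If the pool is empty, omit $z_0$ and read $Y=0$, $\bar A=A=K_1$ and $\theta_0=\infty$.

For $i\in\mathcal P$ we have $p_{m_ie_0}(\theta_0)\le\kappa_i$. Also $H\le\sum_{\mathcal P}m_iS_i$. Lemma 2 therefore gives
$$p_{z_0e_0}\le Y,\qquad p_{\hat z}\le g\le2p_{\hat z}+2Y. \tag{14}$$

*Step 1: Arrivals in $\mathcal Q$.* Fix $i\in\mathcal Q$ and write $g_i=g(\theta_i)$. An arrival raises $z_i$ by at most $3m_i/2$. The last term of (9), multiplied by $\lambda_i$, is then at most $\frac94\rho_i\kappa_i\le3\ell_i\kappa_i$. Using (9), (14) and $c_i=\rho_i\omega_i$, we obtain
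$$\lambda_i\Delta\Phi+\tfrac16c_iy_i\le\rho_iD_i+3\ell_i\kappa_i,$$
with $D_i$ as in the table. The second row uses only the monotonicity of $V$.

| Flag | Change in $z_i$ | $D_i$ | Implied by the decision |
|---|---|---|---|
| $0\to0$ | $m_i$ or $m_i/2$ | $g_i$ | $g_i<\omega_i+2Y$ |
| $0\to1$ | $0$ or $-m_i/2$ | $\omega_i/2$ | $g_i\ge\omega_i/2$ |
| $1\to1$ | $m_i/2$ | $g_i/2+\omega_i/6$ | $g_i\ge\omega_i/3$ |
| $1\to0$ | $3m_i/2$ | $3g_i/2-\omega_i/3$ | $g_i<2\omega_i/3+2Y$ |

In every row,
$$D_i\le\min\{g_i,(g_i+\omega_i)/2\}+2Y=g_i-\tfrac12(g_i-\omega_i)^++2Y .$$
Since $\ell_i=\rho_i(1-x_i/2)$ and $x_i\le1/2$, this yields
$$\rho_iD_i\le\ell_ig_i-\tfrac14\ell_i(g_i-\omega_i)^++\tfrac12c_ix_i+2\rho_iY .$$
Define
$$\Lambda(u,\nu)=\sum_{i\in\mathcal Q:\ \theta_i\ge u}\ell_i\Big(1-\tfrac14\mathbf 1\{\omega_i\le\nu\}\Big).$$
Either $Y=0$ or $\sum_{\mathcal Q}\rho_i\le8$. Summing over $i$, the contribution of these arrivals to $\mathcal L\Phi$, plus $\frac16\sum_ic_iy_i$, is at most
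$$\int g'(u)\,\Lambda(u,g(u))\,du+B+3G+16Y. \tag{15}$$

*Step 2: Deliveries in $\mathcal Q$.* A delivery at a ready service lowers $z_i$ by $t=m_i$ if $S_i=1$, and by $t=m_i/2$ otherwise. In both cases $1\le\mu_iS_it\le S_i$. By (9), deliveries contribute at most $X-\sum_ia_ig(\theta_i)$.

Let $u^*$ be the largest density of a ready service with $a_i<1$, or $0$ if there is none. The priority rule gives $\sum_ia_ig(\theta_i)\ge A\,g(u^*)$. Every ready service above $u^*$ has $a_i=1$ and $z_i\le m_iS_i$. Separating the coordinates above $u^*$ by subadditivity, and using (8) and (14),
$$g(\infty)-g(u^*)\le2\big(p(\infty)-p(u^*)\big)\le2\sum_{j:\theta_j>u^*}p_{z_je_j}(\theta_j)\le2(X+Y).$$
So the deliveries contribute at most
$$-A\int g'(u)\,du+(1+2A)X+2AY. \tag{16}$$

*Step 3: Transitions of the pool.* A transition of $i\in\mathcal P$ changes $z_0$ by at most $m_i$, and such transitions occur at rate at most $\lambda_i+\mu_iS_i$. By (9) and Lemma 3, the pool contributes at most
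$$(A-\bar A)\,g(\theta_0)+G+Y. \tag{17}$$

*Step 4: Spare capacity.* The terms involving $g$ in (15)–(17) add up to $-\int g'(u)\,\sigma(u,g(u))\,du$, where
$$\sigma(u,\nu)=\begin{cases}\bar A-\Lambda(u,\nu),&u\le\theta_0,\\ A-\Lambda(u,\nu),&u>\theta_0.\end{cases}$$
We claim that $\sigma\ge d/4$.

For $u>\theta_0$, no service of $\mathcal Q_1$ appears in $\Lambda$. Then (7) gives $\sigma\ge\ell(\mathcal Q_1)-1\ge1$.

For $u\le\theta_0$, let $J=\{i:\theta_i<u\text{ or }\omega_i\le\nu\}$. Since $\bar A\ge\ell(\mathcal Q)+\delta_1/2$,
$$\sigma(u,\nu)\ge\tfrac12\delta_1+\tfrac14\ell(J\cap\mathcal Q).$$
There are three cases.

- If $\delta_1=1$, then $\sigma\ge1/2$.
- If $J$ meets the pool, then some pooled service has $\omega_i\le\nu$. Hence $\mathcal Q_2\subseteq J$, and $\sigma\ge1/4$.
- Otherwise, $\delta(u,\nu)\le\delta_0+\ell(\mathcal F)+\ell(J\cap\mathcal Q)\le2\delta_1+\ell(J\cap\mathcal Q)\le4\sigma$.

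This proves the claim. By (8),
$$\int g'(u)\,\sigma(u,g(u))\,du\ge\frac14\int f_z\,du\ge\frac14\sum_{i\in\mathcal Q}\theta_iz_i\ge\frac18\sum_{i\in\mathcal Q}c_i(S_i-y_i).$$

*Step 5: Averaging.* Adding the estimates gives
$$\mathcal L\Phi+\frac18\sum_{i\in\mathcal Q}c_iS_i\le B+4G+(1+2A)X+(2A+17)Y. \tag{18}$$
The function $\Phi$ is nonnegative, vanishes initially and grows at most quadratically. The cost of $\mathcal Q$ is therefore at most eight times the upper long-run average of the right side of (18).

Deliveries never outnumber arrivals, so $\mathbb E\int_0^Ta_iS_i\,dt\le\rho_iT$. Thus $X$ has average at most $4G/3$.

Without a pool, $A=K_1\le4M+8$ and $Y=0$, so the cost of $\mathcal Q$ is $O(1+K_1)(B+G)$. With a pool, $M<K_1$ and $A\le M+7$. Lemma 3 bounds the averages of $Y$ and $AY$ by $2MG$ and $14MG$, so the cost is $O(M)(B+G)$. Finally, $G\le454B$. ∎

**Proof of Theorem 2.** By (2), the first budget $2^kB_0$ that exceeds OPT is at most $2\,\mathrm{OPT}$. It is admissible by Proposition 2, so $B^*\le2\,\mathrm{OPT}$. Proposition 3 and $K_1\le K$ give $\bar C_{\rm PP}\le C\min\{K,M\}B^*$.

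It remains to bound $M$ when $K\ge6$ and $\delta_1<1$. In this case $\ell(\mathcal D)=K-\delta_0-\ell(\mathcal F)\ge K-2$. The services with $x_i=0$ therefore have total load at least $K-3\ge K/2$, and each has $\omega_i\ge\nu_0/2$. By the Cauchy–Schwarz inequality,
$$B^*\ge B_0=\sum_i\omega_i\rho_i^2\ge\frac{\nu_0K^2}{8N}.$$
Hence $\delta_1\ge\delta_0\ge B^*/\nu_0\ge K^2/(8N)$, and $M=O\big(\sqrt{\ln(2+N/K^2)}\big)$.

With one extra slot, $\delta_1=1$ is feasible and $M$ is an absolute constant. Lemma 4 gives the binary implementation. ∎

## VI. Related Work

**Service Placement.** The model, the threshold structure and the Whittle indices are due to [1], and [2] develops Q-learning for the same indices. In the related problem of broadcast scheduling, fixed shares go back to the square-root rule of Ammar and Wong [17]. Constant competitive ratios are known there when the server is given extra speed [18]. The first bound of Theorem 2 uses no extra resources.

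**Restless Multi-Armed Bandits.** The asymptotic theory [4], [5] has been sharpened to exponential convergence rates [6], and other policies remove the global attractor assumption [7]. Guha, Munagala and Shi [8] obtained constant factors for certain reward-maximizing restless bandits. These results compare a policy with a time-average relaxation of the capacity constraint. By Remark 2, that comparison cannot give a uniform guarantee here.

**Scheduling of Queues.** The $c\mu$ rule is optimal for one server without batching [11]. Expressing holding cost through the workloads of nested priority classes is standard [12], [13]. A similar competition between two orderings arises in queues with abandonment [14], [15] and in heavy-traffic admission control [16].

Our potential $V$ is inspired by the speed-scaling potential of Bansal, Chan and Pruhs [19], with parking in the role of buying speed. Lower bounds from quadratic test functions originate in [20], [21]. The test functions used here have constrained gradients, which keeps their drift under control however much a policy batches.

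## VII. Conclusion

Index policies can be polynomially far from optimal for service placement. One state-dependent price is enough to bring the ratio down to a constant for each fixed capacity, and adding a pool gives $O(\sqrt{\log N})$ for every capacity.

The constants have not been optimized and are large: the proof gives about $6\cdot10^4$ for $K=1$. We have not determined whether an absolute constant is achievable for $1\ll K\ll\sqrt N$ without an extra slot. The policy takes the rates as input, and we have not analyzed the regret of learning it.

## Appendix

### A. Proofs on Index Policies in Section III

**1) Proof of Proposition 1.** Monotonicity is immediate from the definition. Drop the subscript $i$. Under threshold $R$, the stationary queue is Poisson$(\rho)$ conditioned to be at least $R$. Let $q_R$ be its mass at $R$, which is the fraction of time that the service is not placed. By (1), the mean queue is $\rho+Rq_R$. Comparing each threshold with threshold $0$ gives
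$$W(1)=\inf_{R\ge1:\ q_R>q_0}\ \frac{cR}{1-q_0/q_R}.$$
Each term is at least $c/(1-q_0)=c/(1-e^{-\rho})\ge c/\rho$. The term $R=1$ equals $c\rho/(\rho-1+e^{-\rho})$, which is at most $3c/\rho$ for $\rho\le1$. ∎

**2) Proof of Theorem 1.** We may assume that the policy has finite cost, so that Lemma 1 applies. Each instance has *slow* and *fast* services, with the slow ones winning ties. Let $\lambda_{\rm slow}$ be the total arrival rate of the slow services. Let $E$ be the event that at least $K$ of them are nonempty.

Suppose that a slow service with one customer outranks a fast service with one customer. Then no fast service $j$ can become empty during $E$. The set $E\cap\{S_j=0\}$ is therefore entered only through a slow arrival, and it is left at rate at least $\lambda_j$. Applying Lemma 1 to its indicator gives
$$\langle S_j\rangle\ge\langle\mathbf 1_E\rangle-\lambda_{\rm slow}/\lambda_j. \tag{19}$$
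At most $K-1+\mathbf 1_E$ nonempty slow services are placed at any time. So (1) and $1/(1+s)\ge1-s$ give
$$\langle\mathbf 1_E\rangle\ge\sum_{i\text{ slow}}\rho_i\big(1-\langle S_i\rangle\big)-(K-1). \tag{20}$$

*(a)* Take $n$ fast services, each with load $1/(4n)$ and arrival rate $144Kn$. Take $12Kn$ slow services, each with load $(K-\frac12)/(12Kn)$ and arrival rate $1$. By (4), $\mathrm{OPT}\le5K$.

By Proposition 1, $W(1)>12n$ for a slow service and $W(1)\le12n$ for a fast one. If the cost is at most $n$, then (20) gives $\langle\mathbf 1_E\rangle\ge5/12$. By (19), each fast queue then has mean at least $1/3$. The cost is thus at least $n/3$ in either case. Since $N\le13Kn$, the ratio is at least $N/(195K^2)$.

*(b)* Let $n\ge16$. Take one slow service with $\lambda=n^{-1/2}$ and $\mu=1$, and $n$ fast services with $\lambda=16$ and $\mu=64n$. The total load is at most $1/2$ and $B_0=65/64$, so $\mathrm{OPT}\le4$.

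Here $W(1)\ge n$ for the slow service and $W(1)\le3n/4$ for a fast one. Balancing the slow service's transitions between $0$ and $1$ gives $n^{-1/2}(1-\langle\mathbf 1_E\rangle)\le\langle\mathbf 1_E\rangle$. Hence $\langle\mathbf 1_E\rangle\ge\frac45n^{-1/2}$. By (19), each fast queue has mean at least $\frac12n^{-1/2}$. Each has weight $1/16$, so the cost is at least $\sqrt n/32$.

*(c)* Let the fast type have load $1/(4n)$ and arrival rate $16n^2$. Let the slow type have load $1/(4n^2)$ and arrival rate $1$. Compare their indices at queue length one.

Suppose first that the slow index is at least the fast one. Take $n$ fast and $n^2$ slow services, so that $\mathrm{OPT}\le3/2$ by (4). If the cost is at most $n^2/2$, then (20) gives $\langle\mathbf 1_E\rangle\ge1/8$. By (19), each fast queue then has mean at least $1/16$. The cost is thus at least $n/16$ in either case.

Suppose instead that the fast index is larger. Take $4n$ fast and $3n^2$ slow services. Let $E'$ be the event that all fast services are empty. Their total load is $1$, so balancing entries to and exits from $E'$ gives $\langle\mathbf 1_{E'}\rangle\le1/2$. A slow service with one customer is placed only during $E'$. Hence
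$$\frac1{4n^2}\sum_{i\text{ slow}}\langle\mathbf 1\{S_i=0\}\rangle=\sum_{i\text{ slow}}\langle a_i\mathbf 1\{S_i=1\}\rangle\le\frac12 .$$
On average at least $n^2$ slow services are nonempty, so the cost is at least $n^2$.

For comparison, give each fast service the fixed share $1/(32n)$, at a total cost of $32n$. Equal sharing of the remaining capacity $7/8$ among the slow customers costs $6$, by (3). So $\mathrm{OPT}\le38n$.

In both cases the ratio is at least $n/38$, and $N\le7n^2$. ∎

### B. Proofs on Price-and-Park

**1) Proof of Lemma 2.** Monotonicity, constancy and scaling follow directly from (6). For subadditivity, evaluate (6) at the larger of the two minimizers and use the monotonicity of $d$ in $\nu$.

For (ii), let $J(\theta,\nu)$ be the expression minimized in (6), and let $\nu(\theta)$ be its smallest minimizer. If $\nu<\nu'$, then $J(\theta,\nu)-J(\theta,\nu')$ is nondecreasing in $\theta$. Hence $\nu(\theta)$ is nondecreasing. It takes finitely many values, so outside a finite set
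$$p_z'(u)=\frac{f_z(u)}{d(u,\nu(u))}.$$
Put $\nu_j^*=\nu(\theta_j)$, and define
$$g_z(\theta)=p_z(\theta)+\sum_jz_j\int_0^{\min\{\theta,\theta_j\}}\frac{du}{d(u,\nu^*_j)} .$$
Since $\nu^*_j\ge\nu(u)$ for $\theta_j\ge u$, the derivative of the sum lies between $0$ and $p_z'$. Also $g_z(u)\ge p_z(u)\ge\nu(u)$. These two facts give (8).

To prove (9), keep the old minimizers. This gives
$$p_{z+te_i}(\theta_j)\le p_z(\theta_j)+t\int_0^{\min\{\theta_i,\theta_j\}}\frac{du}{d(u,\nu^*_j)}. \tag{21}$$
For $t\ge0$, multiply (21) by $z_j$ and sum over $j$. The remaining term of $V(z+te_i)$ is $t\,p_{z+te_i}(\theta_i)$, which is at most $t\,p_z(\theta_i)+t\,p_{te_i}(\theta_i)$. This proves (9) for $t\ge0$.

For $t=-s<0$, multiply (21) by the nonnegative coordinates of $z-se_i$ and sum. With $T(\nu)=\int_0^{\theta_i}du/d(u,\nu)$, we get
$$V(z-se_i)\le V(z)-s\,g_z(\theta_i)+s^2T(\nu^*_i).$$
It suffices to show that $sT(\nu^*_i)\le\nu+sT(\nu)$ for every $\nu$. For $\nu\le\nu^*_i$, this holds because $T$ is nonincreasing. For $\nu>\nu^*_i$, use $f_z\ge s$ on $(0,\theta_i]$ and the optimality of $\nu^*_i$:
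$$s\big(T(\nu^*_i)-T(\nu)\big)\le\int_0^{\theta_i}f_z(u)\Big(\frac1{d(u,\nu^*_i)}-\frac1{d(u,\nu)}\Big)du\le\nu-\nu^*_i .\qquad∎$$

**2) Proof of Lemma 3.** Put $\psi(n)=n\alpha(n)=\min\{n,b(n)\}$. The function $\alpha$ is nonincreasing, $b$ is nondecreasing, and
$$b(n)-\psi(n)=(r-M-n)^+. \tag{22}$$

*Queue lengths.* By (3), $\mathbb P(n+1)/\mathbb P(n)=r/\psi(n+1)$. This ratio equals $r/(r+1)$ for $n\ge M(r+1)$. The pool is therefore positive recurrent, with
$$\mathbb En\le M(r+1)+1+r\le2Mr .$$
By (3), $\mathbb ES_i\le2M\rho_i$.

*Unused capacity.* Let $\varepsilon=\mathbb E(r-M-n)^+$ and $n_0=\lfloor r-M\rfloor$. For $1\le n\le n_0$ we have $n\mathbb P(n)=r\mathbb P(n-1)$. Telescoping gives $\varepsilon\le r\mathbb P(n_0)$.

While $n+1\le M(r-M)$, the ratio $\mathbb P(n+1)/\mathbb P(n)$ is at least $r/(r-M)\ge e^{M/r}$. Since $M\ge4$ and $r\ge4M$, we have $M(r-M)-n_0\ge9Mr/16$. The interval $[Mr/4,\,9Mr/16]$ contains at least $r$ integers $j$, and each satisfies $\mathbb P(n_0+j)\ge e^{M^2/4}\mathbb P(n_0)$. Hence
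$$\varepsilon\le e^{-M^2/4}\le\delta_1/2 .$$
Since $\mathbb E\psi(n)=r$, we obtain $\bar A=\ell(\mathcal Q)+\delta_1-\varepsilon$, which gives both bounds on $\bar A$. As $A$ is nonincreasing in $n$, we have $\mathbb E[An]\le\bar A\,\mathbb En$. By (3), $\mathbb E[AS_i]\le14M\rho_i$.

*The function $H$.* Couple pools started from $S$ and from $S+e_i$, using the same arrivals. In any coordinate where they agree, the larger pool has the smaller delivery rate, since $\alpha$ is nonincreasing. The coupling can therefore preserve the coordinatewise order. Let $n_t\le n_t'$ be the two totals. By (22),
$$0\le b(n_t')-b(n_t)\le\psi(n_t')-\psi(n_t).$$
The quantity $\sum_jm_jS_j$ has drift $r-\psi(n)$. Its difference between the two pools starts at $m_i$ and stays nonnegative. Thus $\mathbb E\int_0^T(\psi(n'_t)-\psi(n_t))\,dt\le m_i$. It follows that
$$H_T(S)=\int_0^T\big(\mathbb E_S\,b(n_t)-\mathbb E_0\,b(n_t)\big)\,dt$$
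increases to a finite limit $H$, with $H(0)=0$ and the stated increments. Finally, $\mathcal LH_T(S)=\mathbb E_S\,b(n_T)-b(n)$. Letting $T\to\infty$ gives $\mathcal LH=\mathbb Eb-b(n)=A-\bar A$. ∎

**3) Proof of Lemma 4.** We use the randomization at jump times of Feinberg [10]. Given shares $a$, lay half-open intervals of lengths $a_i$ end to end in $[0,K)$. Place the services whose intervals meet $\xi+\mathbb Z$, where $\xi$ is uniform on $[0,1)$. This defines a law $P$ with mean $a$ on at most $N+1$ feasible binary vectors.

Let $R(a)$ be the total event rate in the current state, which is affine in $a$. After each event, choose the binary vector $a'$ with probability $P(a')R(a')/R(a)$, and keep it until the next event. The mean holding time is $1/R(a)$, and the next event has the same law as under $a$. So the two policies have the same jump chain on the states $(S,y)$ and the same mean holding times.

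The empty state is reachable from every state. Deliveries can remove all customers except the parked ones. The price is then zero, so one arrival and two deliveries empty any parked service. The chain started from the empty state is thus irreducible, and its finite cost makes it positive recurrent. The two policies have the same expected cycle length and the same expected cycle cost. The renewal-reward theorem gives them the same average cost. ∎
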